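# OPTIMALLY SPARSE 3D SHEARLET REPRESENTATIONS OF C² SURFACE SINGULARITIES: A SHORT PROOF USING GREEN'S FORMULA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a function on the unit cube which is $C^2$ away from a closed $C^2$ surface. Guo and Labate showed that the $N$ largest terms of its expansion in their band-limited Parseval frame of shearlets approximate $f$ with squared error $O(N^{-1}(\log N)^2)$. We give a short proof of this theorem, which also removes the logarithm: the $N$-th largest coefficient is $O(N^{-1})$, and
$$\|f-f_N^S\|_2^2\le C\,N^{-1}.$$
For a fixed frame, the constant depends only on bounds for the derivatives of $f$ and for the curvature and area of the surface. The rate is attained by the indicator function of a ball. The proof uses Green's formula, Plancherel's theorem on the tangent plane, and Hölder's inequality.

**Key words.** Green's formula, nonlinear approximation, Parseval frames, shearlets, sparsity.

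**AMS subject classifications.** 42C15, 42C40

## 1. Introduction

Volumetric data are often smooth except across the boundaries of a few solid objects, and the cost of representing them is mainly the cost of representing these boundaries. Wavelets cover a surface with small cubes, and their squared $N$-term error is typically of order $N^{-1/2}$. Shearlets cover it with thin plates, of which far fewer are needed.

In the plane, the advantage of such anisotropic systems was established by Candès and Donoho for curvelets [2] and by Guo and Labate for shearlets [6]. In [8], Guo and Labate constructed a Parseval frame of 3D shearlets and considered functions $f$ which are $C^2$ away from a closed $C^2$ surface. Their main results bound the $N$-th largest coefficient $|s(f)|_{(N)}$ and the error of the approximation $f_N^S$ formed from the $N$ largest terms:
$$|s(f)|_{(N)}\le C\,N^{-1}\log N,\qquad \|f-f_N^S\|_2^2\le C\,N^{-1}(\log N)^2. \tag{1.1}$$
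The proof rests on the ray transform of a localized piece of $f$. It distinguishes several positions of a line relative to the surface, and it requires further estimates for the derivatives of $\hat f$.

The purpose of this paper is to prove (1.1) by a much shorter argument. For the same frame and the same functions, with constants depending on the curvature and area of the surface, we obtain
$$|s(f)|_{(N)}\le C\,N^{-1},\qquad \|f-f_N^S\|_2^2\le C\,N^{-1}. \tag{1.2}$$
To our knowledge, the absence of the logarithm is new. There are three steps.

1. Every shearlet of scale $j\ge1$ is a rapidly convergent sum of Laplacians of sheared and dilated copies of one fixed function. It therefore suffices to analyze $\Delta f$.
2. By Green's formula, $\Delta f$ is a bounded function plus a distribution carried by the surface. On a small cap, the Fourier transform of this distribution is a two-dimensional Fourier integral, which Plancherel's theorem controls in all directions at once.
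3. Hölder's inequality combines this estimate with a crude count of coefficients. The result is an $\ell^p$ bound with $p<1$, which can be summed over caps and scales without loss.

Several ingredients are borrowed. Localization at the parabolic scale and the grouping of coefficients by their angle with the normal come from [2, 6, 8], and Lemma 4.2 plays the role of [8, Thm. 4.1]. Converting the Fourier transform of a domain into a boundary integral is classical [10], and was used for shearlet edge detection in [7]. Applying Plancherel's theorem in the tangential variables is familiar from [1], and expanding a window in a Fourier series from [5]. No estimate from these papers is assumed.

**Remark.** The other direct proof of the rate (1.1) known to us is due to Kutyniok, Lemvig and Lim [11] (see also [12]). It concerns compactly supported frames, which are not Parseval frames, and estimates individual coefficients through a case analysis of the position of the surface. It also covers piecewise $C^2$ surfaces, which we do not treat. Flinth and Schäfer [4] transfer the result of [8] to other frames, and so depend on its proof.

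### 1.1. Outline

Section 2 recalls the frame and carries out the first step. Section 3 states the main results and reduces them to estimates at a single scale, which are proved in Section 4. Section 5 shows that the rate is sharp and comments on the hypotheses.

## 2. The shearlet representation

We use $\hat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}dx$, and $\check m$ denotes the inverse transform of $m$. At scale $j$ we always write $\delta=2^{-j}$.

As in [8], let $\hat\Phi$ be a smooth cutoff, equal to $1$ for $|\xi|_\infty\le\frac1{16}$ and supported in $|\xi|_\infty\le\frac18$, chosen so that $W(\xi)=(\hat\Phi^2(\xi/4)-\hat\Phi^2(\xi))^{1/2}$ is smooth. Then $W$ is supported in $\frac1{16}\le|\xi|_\infty\le\frac12$. Let $v$ be smooth, even and supported in $[-1,1]$, with $v(0)=1$ and $\sum_{n\in\mathbb Z}v(t-n)^2=1$.

The *directions* at scale $j\ge0$ are the points $\omega\in\delta\mathbb Z^3$ with $|\omega|_\infty=1$, where $\omega$ and $-\omega$ are identified. Each is assigned to a pyramid $d\in\{1,2,3\}$ for which we may take $\omega_d=1$. If $d=1$, then $\omega=(1,\delta\ell_1,\delta\ell_2)$ with $|\ell_1|,|\ell_2|\le2^j$. For $j\ge1$, dilation followed by shearing is the map
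$$S_\omega x=(\delta^{-2}\,\omega\cdot x,\ \delta^{-1}x_2,\ \delta^{-1}x_3),\qquad \det S_\omega=\delta^{-4}.$$
The associated frequency variable $\eta$ is defined by
$$\xi=S_\omega^T\eta=\delta^{-2}\eta_1\,\omega+\delta^{-1}\eta',\qquad \eta'=(0,\eta_2,\eta_3). \tag{2.1}$$
The cases $d=2,3$ are obtained by permuting coordinates. For $j=0$ we set $S_\omega=I$.

The frequency windows are
$$\Gamma_{j,\omega}(\xi)=W(\delta^2\xi)\sum_{\pm}\prod_{i=1}^3 v\Big(\delta^{-1}\Big(\pm\frac{\xi_i}{|\xi|_\infty}-\omega_i\Big)\Big). \tag{2.2}$$
If $\omega_1=1$, then on the pyramid $|\xi|_\infty=|\xi_1|$ this is the usual product $W(2^{-2j}\xi)\,v(2^j\xi_2/\xi_1-\ell_1)\,v(2^j\xi_3/\xi_1-\ell_2)$. The *shearlet system* consists of the functions $\Phi(\cdot-k)$, $k\in\mathbb Z^3$, to which we assign the scale $j=-1$, together with
$$\hat\psi_{j,\omega,k}(\xi)=\gamma\,\delta^2\,\Gamma_{j,\omega}(\xi)\,e^{-2\pi i k\cdot\eta},\qquad j\ge0. \tag{2.3}$$
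If $j\ge1$ and several coordinates of $\omega$ have modulus one (the *boundary shearlets*), then $\gamma=\frac18$ and $k$ ranges over $\Lambda=\frac14\mathbb Z^3$. Otherwise $\gamma=1$ and $k\in\mathbb Z^3$.

We denote the system by $\{\psi_\mu:\mu\in M\}$, and the indices of scale $j$ by $M_j$. It is a Parseval frame of $L^2(\mathbb R^3)$ [8, 9]: the squares of the windows sum to one, and each window is supported in a period cell of its exponentials.

Formula (2.2) describes the interior and boundary shearlets of [8] together, the pieces from adjacent pyramids being paired so that they agree on the interfaces. This agreement is the reason for taking $v$ even. The boundary windows are described as $C^\infty$ in [8], but we do not rely on this. A factor such as $v(2^j\xi_3/\max(\xi_1,\xi_2)-\ell_2)$ generally has a crease along $\xi_1=\xi_2$, and the next lemma allows for it.

### 2.1. Reduction to a single generator

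Throughout the paper,
$$p=\tfrac{17}{18}.$$
Let $K=\{\eta\in[-1,1]^3:|\eta_1|\ge\frac1{32}\}$. Fix a real Schwartz function $\varphi$ such that $\hat\varphi=1$ on $K$ and $\operatorname{supp}\hat\varphi\subset\{\eta\in[-2,2]^3:|\eta_1|\ge\frac1{64}\}$. Set
$$\varphi_{\omega,k}(x)=\varphi(S_\omega x-k),\qquad k\in\Lambda .$$

**Lemma 2.1.** *(a) For $j\ge1$ and each direction $\omega$ there are numbers $a_n$, $n\in\Lambda$, such that, for all $k$,*
$$\psi_{j,\omega,k}=\delta^2\sum_{n\in\Lambda}a_n\,\Delta\varphi_{\omega,k+n},\qquad \sum_n|a_n|^p\le C,$$
*with $C$ independent of $j$ and $\omega$.*

*(b) For $j=-1,0$ we have $\sum_{\mu\in M_j}\sup_{[0,1]^3}|\psi_\mu|^p<\infty$.*

**Proof.** The planes $\eta_i=0$ and $\eta_i=\pm\eta_{i'}$ cut $\mathbb R^3$ into 48 cones, each spanned by three independent vectors $e_1,e_2,e_3$. Call $m$ *regular* if it is continuous, supported in $[-1,1]^3$, and $C^4$ on each closed cone.

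For such $m$, integrate by parts once along each $e_i$ with $|x\cdot e_i|\ge1$. This bounds the Fourier integrals of $m$ and $\nabla m$ over a cone by $C\prod_i(1+|x\cdot e_i|)^{-1}$. Since $m$ is continuous, $(\nabla m)^\vee=-2\pi i x\,\check m$, and we gain a further factor $(1+|x|)^{-1}$. Hence
$$|\check m(x)|\le C\sum_{\text{cones}}\ \prod_{i=1}^3(1+|x\cdot e_i|)^{-4/3}, \tag{2.4}$$
where $C$ depends only on the $C^4$ bounds. The right side changes by a bounded factor under bounded shifts of $x$, and its $p$-th power is integrable because $4p/3>1$. This proves (b), since the finitely many windows of scales $-1$ and $0$ are regular.

For (a), take $d=1$ and put $m(\eta)=\Gamma_{j,\omega}(S_\omega^T\eta)$. We consider $\eta_1>0$, the other half-space being symmetric. Where $m\ne0$, we have $\delta^2\xi=R\theta$ with $\frac1{16}\le R\le\frac12$, $|\theta|_\infty=1$ and $|\theta-\omega|_\infty<\delta$. Thus $\eta_1=R\theta_1\in[\frac1{32},\frac12]$ and $|\eta_i|=R|\theta_i-\theta_1\omega_i|/\delta\le1$ for $i=2,3$. So $m$ is supported in $K$.

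Let $\rho=\max\{\omega_i\eta_i':|\omega_i|=1\}$. This function is nonnegative and linear on each cone, and
$$m(\eta)=W(\eta_1\omega+\delta\eta')\prod_{i=1}^3v\Big(\frac{\eta_i'-\rho\,\omega_i}{\eta_1+\delta\rho}\Big).$$
Indeed, if either side is nonzero, then $|\xi|_\infty=\omega_i\xi_i$ for some $i$ with $|\omega_i|=1$. Hence $\delta^2|\xi|_\infty=\eta_1+\delta\rho$, and the formula is (2.2). It shows that $m$ is regular, with bounds independent of $j$ and $\omega$. The same holds for
$$m^*(\eta)=-\frac{\gamma\,m(\eta)}{4\pi^2|\eta_1\omega+\delta\eta'|^2},$$
because $|\eta_1\omega+\delta\eta'|\ge\frac1{32}$ on $K$.

Expanding $m^*$ in a Fourier series on $[-2,2]^3$ gives $m^*=\hat\varphi\sum_{n\in\Lambda}a_ne^{-2\pi i n\cdot\eta}$ on $\mathbb R^3$, and $\sum|a_n|^p\le C$ by (2.4). Since
$$(\Delta\varphi_{\omega,k})^\wedge(\xi)=-4\pi^2|\eta_1\omega+\delta\eta'|^2\,\hat\varphi(\eta)\,e^{-2\pi i k\cdot\eta},$$
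comparison with (2.3) proves (a). □

### 2.2. Significance

The following count is only a guide to the proof. A cap of the surface of diameter $\delta$ lies in a plate of size $\delta^2\times\delta\times\delta$. About $L^2$ directions make an angle comparable to $L\delta$ with its normal, and in each of them about $L$ shearlets meet the cap. After normalization, $C^2$ regularity gives these $L^3$ coefficients a total energy $O(L^{-4})$. Their $q$-th powers should then sum to $O(L^{3-7q/2})$, which decays for $q>6/7$. The theorem corresponds to the exponent $1$, so there is room to spare. We use this room to treat the tails of the shearlets crudely and to remove the logarithm.

## 3. Main Results

For $A>0$, let $\mathcal E^2(A)$ be the class of functions $f=f_0+f_1\chi_B$ with the following properties:

- $f_0,f_1\in C^2(\mathbb R^3)$ are supported in $[0,1]^3$;
- $B\subset[0,1]^3$, and $\Sigma=\partial B$ is a closed $C^2$ surface whose area and absolute principal curvatures are at most $A$;
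- $\sum_{|\alpha|\le2}\sup_{x\notin\Sigma}|D^\alpha f(x)|\le1$.

In [8], $\Sigma$ is a finite union of graphs with $C^2$ norm at most $A$. If there are $n$ graphs, the curvatures are at most $2A$ and the area is at most $n(1+2A)$. Those functions are therefore covered after a change of $A$. A bound on the area is implicit in [8], where $\Sigma$ is taken to meet $O(2^{2j})$ dyadic cubes, and no uniform estimate holds without one (Section 5.2).

Let $s_\mu(f)=\langle f,\psi_\mu\rangle$. From now on, $C$ denotes constants depending only on $A$ and on the fixed functions of Section 2.

**Theorem 3.1.** *For every $N\ge1$,*
$$\sup_{f\in\mathcal E^2(A)}|s(f)|_{(N)}\le C\,N^{-1}.$$

Let $f_N^S$ be the sum of the terms $s_\mu(f)\psi_\mu$ with the $N$ largest coefficients. The synthesis operator of a Parseval frame has norm at most one, so $\|f-f_N^S\|_2^2\le\sum_{n>N}|s(f)|_{(n)}^2$. Theorem 3.1 therefore gives the following.

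**Theorem 3.2.** *For every $f\in\mathcal E^2(A)$ and $N\ge1$,*
$$\|f-f_N^S\|_2^2\le C\,N^{-1}.$$

### 3.1. Arguments and constructions

We may discard the components of $\Sigma$ across which $\chi_B$ does not jump, since this changes $f$ only on a null set. Then $B$ lies on one side of $\Sigma$, and we denote the outer normal by $\nu$. On $\Sigma$, the derivatives of $f_1$ up to order two are the jumps of those of $f$, so they are bounded by $2$.

Fix $j\ge1$. We localize on the surface by a standard partition of unity.

**Lemma 3.3.** *There are at most $C\delta^{-2}$ functions $w_i$ on $\Sigma$ with $\sum w_i=1$ and the following property. In orthonormal coordinates centered at a point of $\Sigma$, with first axis along $\nu$, the function $w_i$ is supported in a cap of $\Sigma$ parametrized by*
$$X(z)=(\delta^2E(z),\ \delta z),\qquad z\in\mathbb R^2,\ |z|<r,$$
*where $r=r(A)\le1$, the function $w_i\circ X$ has compact support, and $\|E\|_{C^2}+\|w_i\circ X\|_{C^2}\le C$.*

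Green's formula now gives, in the sense of distributions,
$$\Delta f=u_0+\sum_{i\ge1}u_i, \tag{3.1}$$
where $u_0=\Delta f_0+\chi_B\Delta f_1$ is bounded by $1$ and supported in $[0,1]^3$, and
$$u_i(\phi)=\int_\Sigma w_i\,(f_1\,\partial_\nu\phi-\phi\,\partial_\nu f_1)\,d\sigma. \tag{3.2}$$
We call $u_i$, $i\ge1$, a *surface fragment*.

For a compactly supported distribution $u$, put $c_{\omega,k}(u)=u(\varphi_{\omega,k})$. In the next two statements, $k$ ranges over $\Lambda$ and $\omega$ over the directions of scale $j$.

**Theorem 3.4.** *Every surface fragment satisfies $\sum_{\omega,k}|c_{\omega,k}(u_i)|^p\le C$.*

**Theorem 3.5.** *The bounded part satisfies $\sum_{\omega,k}|c_{\omega,k}(u_0)|^p\le C\delta^{-2}$.*

These are proved in Section 4. We first deduce the main theorem.

**Corollary 3.6.** *For $f\in\mathcal E^2(A)$ and $j\ge-1$,*
$$\sup_{\mu\in M_j}|s_\mu(f)|\le C\,4^{-j},\qquad \sum_{\mu\in M_j}|s_\mu(f)|^p\le C\,4^{j(1-p)}. \tag{3.3}$$

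**Proof.** For $j\le0$, use Lemma 2.1(b). For $j\ge1$, we have $\|S_\omega\|\le C\delta^{-2}$ and $\det S_\omega=\delta^{-4}$, so $\|\Delta\varphi_{\omega,k}\|_{L^1}\le C$. The first bound thus follows from Lemma 2.1(a).

For the second, Lemma 2.1(a) gives $s_{j,\omega,k}(f)=\delta^2\sum_n\bar a_n\,c_{\omega,k+n}(\Delta f)$. Apply the inequality $|\sum t_n|^p\le\sum|t_n|^p$ to this sum and then to (3.1):
$$\sum_{\mu\in M_j}|s_\mu(f)|^p\le C\delta^{2p}\sum_{\omega,k}|c_{\omega,k}(\Delta f)|^p\le C\delta^{2p}\sum_{i\ge0}\sum_{\omega,k}|c_{\omega,k}(u_i)|^p\le C\delta^{2p-2}.$$
The last step uses Lemma 3.3 and Theorems 3.4 and 3.5. □

**Proof of Theorem 3.1.** By (3.3), a coefficient larger than $\epsilon$ can occur only at scales with $4^j<C/\epsilon$. Hence
$$\#\{\mu:|s_\mu(f)|>\epsilon\}\le C\epsilon^{-p}\sum_{j\ge-1,\ 4^j<C/\epsilon}4^{j(1-p)}\le C\epsilon^{-1},$$
because $p<1$ makes the sum geometric. This is the assertion. □

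Working in $\ell^p$ also avoids adding weak-$\ell^1$ quasi-norms, for which the triangle inequality can fail by a factor logarithmic in the number of terms.

## 4. Proofs of Main Theorems

Permuting coordinates preserves $\mathcal E^2(A)$, so we only consider directions $\omega=(1,\delta\ell_1,\delta\ell_2)$.

### 4.1. Two elementary estimates

Let $U_\omega=S_\omega^T(\operatorname{supp}\hat\varphi)$. By (2.1), every $\xi\in U_\omega$ satisfies $|\xi|\le C\delta^{-2}$ and $|\xi_{i+1}/\xi_1-\delta\ell_i|\le128\,\delta$ for $i=1,2$. In particular, the sets $U_\omega$ have bounded overlap.

**Lemma 4.1.** *Let $P$ be compact, and let $u$ be a distribution with*
$$|u(\phi)|\le C\sup_P\big(|\phi|+\delta^2|\nabla\phi|\big)\quad\text{for all smooth }\phi. \tag{4.1}$$
*Let $D$ be a set of directions, and suppose that $S_\omega P$ can be covered by $n$ unit cubes for each $\omega\in D$. Then, with $U=\bigcup_{\omega\in D}U_\omega$,*
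$$\sum_{\omega\in D}\sum_k|c_{\omega,k}(u)|^p\le C\,(n\,\#D)^{5/9}\Big(\delta^4\int_U|\hat u|^2\,d\xi\Big)^{4/9}.$$

**Proof.** Since $\varphi$ is a Schwartz function and $\|S_\omega\|\le C\delta^{-2}$, condition (4.1) gives $|c_{\omega,k}(u)|\le C(1+\operatorname{dist}(k,S_\omega P))^{-40}$. Therefore
$$\sum_{\omega\in D}\sum_k|c_{\omega,k}(u)|^{1/10}\le C\,n\,\#D .$$
Next, the numbers
$$c_{\omega,k}(u)=\int\hat u(S_\omega^T\eta)\,\overline{\hat\varphi(\eta)}\,e^{2\pi i k\cdot\eta}\,d\eta$$
are, up to a fixed factor, Fourier coefficients on $[-2,2]^3$. Parseval's identity, the relation $d\eta=\delta^4d\xi$ and bounded overlap give
$$\sum_{\omega\in D}\sum_k|c_{\omega,k}(u)|^2\le C\delta^4\int_U|\hat u|^2\,d\xi .$$
Since $p=\frac59\cdot\frac1{10}+\frac49\cdot2$, Hölder's inequality completes the proof. □

### 4.2. Analysis of the surface fragment

Let $u=u_i$ be a surface fragment. Let $\Pi$ be the orthogonal projection onto the tangent plane at the center of its cap.

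**Lemma 4.2.** *For each fixed $C_0$,*
$$\delta^4\int_{|\xi|\le C_0\delta^{-2}}(1+\delta|\Pi\xi|)^4\,|\hat u(\xi)|^2\,d\xi\le C,$$
*where $C$ may depend on $C_0$.*

**Proof.** The statement is invariant under rigid motions, so we use the coordinates of Lemma 3.3. Write $\xi=(\delta^{-2}\tau,\delta^{-1}\zeta)$ with $\tau\in\mathbb R$ and $\zeta\in\mathbb R^2$. Then $\delta^4d\xi=d\tau\,d\zeta$ and $\delta|\Pi\xi|=|\zeta|$. On the domain of integration, $|\tau|\le C_0$ and $|\zeta|\le C_0/\delta$. On the cap,
$$\xi\cdot X(z)=\tau E(z)+\zeta\cdot z,\qquad \nu\,d\sigma=\delta^2(1,-\delta\nabla E)\,dz .$$
Taking $\phi=e^{-2\pi i\xi\cdot x}$ in (3.2), we obtain, for fixed $\tau$,
$$\hat u(\xi)=\hat b_2(\zeta)+\delta^2\zeta\cdot\hat b_1(\zeta)+\delta^2\,\hat b_0(\zeta).$$
Here the transforms on the right are two-dimensional and, with $g=w_i\,e^{-2\pi i\tau E}$,
$$b_2=-2\pi i\,\tau f_1\,g,\qquad b_1=2\pi i\,f_1\,g\,\nabla E,\qquad b_0=-g\,\nabla f_1\cdot(1,-\delta\nabla E).$$
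The functions $w_i$, $f_1$ and $\nabla f_1$ are evaluated at $X(z)$.

Each $b_s$ is supported in the unit disc and satisfies $\|b_s\|_{C^s}\le C$, uniformly for $|\tau|\le C_0$. Since $\delta(1+|\zeta|)\le C$,
$$(1+|\zeta|)^2|\hat u(\xi)|\le C\sum_{s=0}^2(1+|\zeta|)^s\,|\hat b_s(\zeta)| .$$
By Plancherel's theorem, the right side has bounded norm in $L^2(d\zeta)$. Square and integrate over $|\tau|\le C_0$. □

### 4.3. Proof of Theorem 3.4

Let $P$ be the support of $w_i$. It has area at most $C\delta^2$, so (3.2) implies (4.1). For $L=1,2,4,\dots$, set
$$D_L=\{\omega:\ L\le1+|\Pi\omega|/\delta<2L\}.$$
We estimate the three quantities in Lemma 4.1.

*Directions.* Any $\omega,\tilde\omega\in D_L$ have length at most $\sqrt3$ and lie within $2L\delta$ of the normal line. Both have first coordinate $1$, so $\delta|\ell-\tilde\ell|\le|\omega\times\tilde\omega|\le CL\delta$. Thus $\#D_L\le CL^2$.

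*Translations.* If $x,y\in P$, then $x-y$ has normal component $O(\delta^2)$ and tangential component $O(\delta)$. Hence $|x-y|\le C\delta$ and
$$|\omega\cdot(x-y)|\le C\delta^2+C\delta|\Pi\omega|\le CL\delta^2\qquad(\omega\in D_L).$$
So $S_\omega P$ lies in a box of size $CL\times C\times C$, and we can take $n\le CL$.

*Energy.* If $\xi\in U_\omega$, then (2.1) gives $\delta|\Pi\xi|\ge|\Pi\omega|/(64\,\delta)-3$. Hence $L\le C(1+\delta|\Pi\xi|)$ on $U=\bigcup_{\omega\in D_L}U_\omega$. By Lemma 4.2, $\delta^4\int_U|\hat u|^2\le CL^{-4}$.

Lemma 4.1 now yields
$$\sum_{\omega\in D_L}\sum_k|c_{\omega,k}(u)|^p\le C\,(L^3)^{5/9}(L^{-4})^{4/9}=C\,L^{-1/9},$$
and this is summable over $L=1,2,4,\dots$. □

### 4.4. Proof of Theorem 3.5

Apply Lemma 4.1 with $P=[0,1]^3$ and with $D$ the set of all directions. Condition (4.1) holds because $|u_0|\le1$. We have $\#D\le C\delta^{-2}$, $n\le C\delta^{-4}$ and $\|\hat u_0\|_2\le1$. The sum is therefore at most
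$$C(\delta^{-6})^{5/9}(\delta^4)^{4/9}=C\delta^{-14/9}\le C\delta^{-2}.\qquad\square$$

### 4.5. Proof of Lemma 3.3

We use the standard graph property of closed $C^2$ surfaces with curvatures bounded by $A$ (see, e.g., [13]). There is $r=r(A)\in(0,1]$ such that every $x\in\Sigma$ has a neighborhood $\Sigma_x$ in $\Sigma$ which is the graph of a function $G$ over the tangent disc of radius $r$, with
$$G(0)=0,\qquad \nabla G(0)=0,\qquad |\nabla G|\le1,\qquad \|D^2G\|\le3A .$$
The last bound holds wherever $|\nabla G|\le1$, and it allows the graph to be continued to a radius comparable to $1/A$. In particular, intrinsic balls of $\Sigma$ of radius $t\le r$ have area comparable to $t^2$.

Let $h=r\delta/4$, and let $\{x_i\}$ be a maximal $h$-separated set for the intrinsic distance. The intrinsic balls of radius $h$ about these points cover $\Sigma$, and those of radius $h/2$ are disjoint. By comparing areas, there are at most $C\delta^{-2}$ points, and the balls of radius $3h$ have bounded overlap.

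Choose a smooth $\beta\ge0$ with $\beta=1$ on $[0,1]$ and $\beta=0$ on $[2,\infty)$. Let $\tilde w_i(x)=\beta(|x-x_i|/h)$ on $\Sigma_{x_i}$, and let $\tilde w_i=0$ on the rest of $\Sigma$. This function equals $1$ on the intrinsic ball of radius $h$. Its support lies over the tangent disc of radius $2h$, hence in the intrinsic ball of radius $3h$. Put
$$w_i=\tilde w_i\Big/\sum_{i'}\tilde w_{i'},\qquad E(z)=\delta^{-2}G(\delta z).$$
Then $\|E\|_{C^2}\le C$, and $w_i\circ X$ is supported in $|z|\le r/2$. The denominator is at least $1$. Near any point of $\Sigma$ it has boundedly many nonzero terms, each the restriction of a function $\beta(|\cdot-x_{i'}|/h)$. Since $X/\delta$ is bounded in $C^2$, the chain rule gives $\|w_i\circ X\|_{C^2}\le C$. □

## 5. Discussion and Extensions

### 5.1. Optimal approximation rates

Following Donoho [3], Guo and Labate show in [8, Sec. 5.1] that no dictionary with polynomial depth search gives coefficients bounded in weak $\ell^q$, $q<1$, on this class. For the shearlet frame itself there is a direct lower bound.

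**Proposition 5.1.** *Let $A\ge4$, and let $f\in\mathcal E^2(A)$ be a nonzero multiple of the indicator function of the ball of radius $\frac14$ centered in the cube. Then $\|f-f_N^S\|_2^2\asymp N^{-1}$.*

**Proof.** The upper bound is Theorem 3.2. With $t=\pi|\xi|/2$, the function $|\hat f(\xi)|$ is a constant multiple of $|\sin t-t\cos t|/t^3$. Hence there is $c>0$ such that $\int_{|\xi|>R}|\hat f|^2\ge c^2/R$ for all $R\ge1$.

Let $J\ge0$. The terms of $f_N^S$ with $j<J$ have no frequencies in $|\xi|>4^J$. By (3.3), the sum of the remaining terms has norm at most $C\sqrt N\,4^{-J}$. Thus
$$\|f-f_N^S\|_2\ge c\,2^{-J}-C\sqrt N\,4^{-J}.$$
Take the least $J\ge0$ with $2^J\ge2C\sqrt N/c$. □

Consequently, $N^{-1}$ cannot be replaced by $o(N^{-1})$ in Theorem 3.1 or Theorem 3.2.

### 5.2. Extensions and limitations

The particular form of the windows was used only in Lemma 2.1. Theorems 3.1 and 3.2 therefore hold for every Parseval frame of the form (2.3) whose windows, in the variable $\eta$, are regular with uniform bounds and are supported in $K$ for $j\ge1$. This includes frames whose boundary windows have been smoothed, provided these conditions are kept.

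The bound on the area cannot be dropped from a uniform statement. Indicator functions of increasingly many thin concentric shells, filling half of a fixed annular region, have bounded curvature and no subsequence converging in $L^2$. On the other hand, a uniform estimate (1.1), together with $|s_\mu(f)|\le C4^{-j}$, makes the energy at fine scales uniformly small and so forces precompactness.

Finally, the room found in Section 2.2 depends on the dimension. In the plane, the same count gives $L^2$ coefficients with energy $L^{-4}$. This is exactly critical for the exponent $2/3$ of [2, 6], and we make no claim about the logarithm in that case.

## References

[1] S. Agmon and L. Hörmander, *Asymptotic properties of solutions of differential equations with simple characteristics*, J. Analyse Math. **30** (1976), 1–38.

[2] E. J. Candès and D. L. Donoho, *New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities*, Comm. Pure Appl. Math. **57** (2004), 219–266.

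[3] D. L. Donoho, *Sparse components of images and optimal atomic decompositions*, Constr. Approx. **17** (2001), 353–382.

[4] A. Flinth and M. Schäfer, *Multivariate α-molecules*, J. Approx. Theory **202** (2016); arXiv:1504.06976.

[5] M. Frazier and B. Jawerth, *Decomposition of Besov spaces*, Indiana Univ. Math. J. **34** (1985), 777–799.

[6] K. Guo and D. Labate, *Optimally sparse multidimensional representation using shearlets*, SIAM J. Math. Anal. **39** (2007), 298–318.

[7] K. Guo and D. Labate, *Analysis and detection of surface discontinuities using the 3D continuous shearlet transform*, Appl. Comput. Harmon. Anal. **30** (2011).

[8] K. Guo and D. Labate, *Optimally sparse representations of 3D data with $C^2$ surface singularities using Parseval frames of shearlets*, SIAM J. Math. Anal. **44** (2012), 851–886.

[9] K. Guo and D. Labate, *The construction of smooth Parseval frames of shearlets*, Math. Model. Nat. Phenom. **8** (2013), 82–105.

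[10] C. S. Herz, *Fourier transforms related to convex sets*, Ann. of Math. **75** (1962), 81–92.

[11] G. Kutyniok, J. Lemvig and W.-Q Lim, *Optimally sparse approximations of 3D functions by compactly supported shearlet frames*, SIAM J. Math. Anal. **44** (2012); arXiv:1109.5993.

[12] G. Kutyniok, J. Lemvig and W.-Q Lim, *Shearlets and optimally sparse approximations*, in Shearlets: Multiscale Analysis for Multivariate Data, Birkhäuser, 2012; arXiv:1106.1325.

[13] J. Langer, *A compactness theorem for surfaces with $L_p$-bounded second fundamental form*, Math. Ann. **270** (1985), 223–234.
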